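# Online Clustering with Moving Costs: Optimal Ratio and Optimal Additive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Online k-Clustering with Moving Costs*, a learner keeps $k$ facilities in an $n$-point metric of diameter $D$. In each of $T$ rounds it serves up to $r$ clients that it has not yet seen, and it pays $\gamma$ per unit of distance moved. Christou, Skoulakis and Cevher gave a polynomial-time algorithm whose cost is $O(\log n)$ times that of the best fixed placement, plus $O(kn^{3/2}D\max(\gamma,1)\sqrt T)$. We reduce the ratio to $1+2/e+\varepsilon$ and the additive term to $O_\varepsilon((r+\gamma)kD\log(2n/k))$, which does not depend on $T$. For $n=\Omega(kr^2)$, no algorithm with ratio below 2 has an asymptotically smaller additive term, whatever its running time. The ratio is optimal in polynomial time when the facility sites are specified, unless $\mathrm{NP}=\mathrm{RP}$. The proof is a black-box reduction to offline rounding of the $k$-median LP.

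## 1 Introduction

The $k$-median problem asks for $k$ facilities that minimize the total distance from the clients to their nearest facility. When the clients change over time, the facilities should follow them, but relocation is costly and future clients are unknown. The following problem, studied by Christou, Skoulakis and Cevher [10], models this trade-off.

**Problem 1** (*Online k-Clustering with Moving Costs*). *Let $(V,d)$ be an $n$-point metric of diameter $D$, let $\mathcal F\subseteq V$ be a set of candidate sites, and let $\gamma\ge0$. In each round $t=1,\dots,T$:*

1. *The learner chooses $F_t\subseteq\mathcal F$ with $|F_t|=k$.*
2. *A multiset $R_t$ of at most $r$ clients in $V$ is revealed.*
3. *The learner pays $\sum_{j\in R_t}d(j,F_t)$, plus $\gamma$ times the distance needed to move the facilities from $F_{t-1}$ to $F_t$.*

The model of [10] is the case $\mathcal F=V$ and $r\le n$. As there, the learner knows $T$ and the requests are fixed in advance.

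Multiplicative weights over all placements comes within a factor $1+\varepsilon$ of the best fixed placement [4], but takes time exponential in $k$. In polynomial time, Fotakis, Piliouras and Skoulakis [15] obtained ratio $O(k)$ for $\gamma=0$, and [10] obtained $O(\log n)$ for every $\gamma$ through a tree embedding. Both have an additive term polynomial in $n$ and proportional to $\sqrt T$. This leaves the following question.

**Q.** *Can a polynomial-time learner match the best offline ratio, with an additive term no larger than a computationally unbounded learner needs?*

**Our Contribution and Techniques.** We show that it can. Offline roundings with the best ratios are not known to be stable, and they open a few extra facilities. We overcome this in two steps.

1. We give a rounding scheme, Round&Patch, that turns any such offline rounding into an online one. It keeps the ratio, and its moving cost is proportional to the fractional movement. It needs some spare facilities.
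2. We obtain the spare facilities in stages. While the benchmark can give up many facilities cheaply, we use them as spares. Once it cannot, most of its facilities can be located approximately, and a smaller learning problem remains. The additive costs of the stages form a convergent series.

**Related Work.** The closest work is [10]. Without moving costs, Hebbar et al. [17] obtain a constant ratio with sublinear regret in a related model. Connection cost is linear in the client multiplicities, so for $\gamma=0$ the reductions of [20, 16] preserve any offline ratio, with an additive term $\mathrm{poly}(n,r)D\sqrt T$. Coester, Huang and Mitzenmacher [11] study the competitive version of clustering with movement. Buchbinder, Levin and Yang [5] round fractional clusterings online with extra centers.

Offline, ratio $2+\varepsilon$ was reached in [12, 6] and $1+2/e+\varepsilon$ in [23]. The dichotomy behind our stages, that centers are either cheap to remove or almost determined, comes from [3, 22, 12]. Fichtenberger et al. [14] used it to bound recourse at a constant ratio. Here it is applied at all scales, with a total loss of only $\varepsilon$ in the ratio.

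## 2 Preliminaries and Our Results

Write $C_R(F)=\sum_{j\in R}d(j,F)$ and $B(j,\rho)=\{i\in\mathcal F:d(i,j)\le\rho\}$. For $X\in\mathbb R_+^{\mathcal F}$, write $X(S)=\sum_{i\in S}X_i$ and $|X|=X(\mathcal F)$.

**Definition 1.** *For multisets $F,F'$ of at most $k$ candidates, pad both to size $k$ with a dummy point at distance $D$ from all other points. The moving distance $M(F,F')$ is the minimum cost of a perfect matching between them.*

This is a metric. Let
$$\mathrm{ALG}=\sum_{t=1}^T C_{R_t}(F_t)+\gamma\sum_{t=2}^TM(F_{t-1},F_t),\qquad \mathrm{OPT}=\min_{|F|=k}\sum_{t=1}^TC_{R_t}(F).$$

**Theorem** (Christou et al. [10]). *For $\mathcal F=V$ and $R_t\subseteq V$, a randomized polynomial-time algorithm achieves $\mathbb E[\mathrm{ALG}]\le O(\log n)\,\mathrm{OPT}+\beta\sqrt T$, where $\beta=O(kn^{3/2}D\max(\gamma,1))$.*

Our bounds are expressed in terms of
$$U:=(r+\gamma)\,kD\ln(2n/k).$$

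**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized algorithm for Problem 1, running in time polynomial in $T$ and the input length, such that*
$$\mathbb E[\mathrm{ALG}]\le\Big(1+\frac2e+\varepsilon\Big)\mathrm{OPT}+O_\varepsilon(U).$$
*The same bound holds against the connection cost of any sequence of placements that changes in at most $N$ rounds, with additive term $O_\varepsilon((N+1)U)$.*

**Theorem 2.**

1. *For every $\alpha\in[1,2)$ there is $c>0$ with the following property. For all $k,r,\gamma,D$ and $n\ge kr^2/c$, there is a metric with $\mathcal F=V$ on which every randomized learner has $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathrm{OPT}+cU$ for some sequence of $O(U/(rD))$ client sets.*
2. *If $\mathcal F$ is part of the input and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time learner has a constant ratio below $1+2/e$ with additive term $\mathrm{poly}(n,r,D,\gamma)\sqrt T$.*

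Item 2 is the standard transfer of offline hardness, already noted in [10].

**Remark 1.** A learner that never moves pays at most $rDT$, and $\min(U,rDT)\le\sqrt{rDUT}$. In the format of [10], Theorem 1 therefore gives
$$\beta=O_\varepsilon\Big(D\sqrt{kr(r+\gamma)\log(2n/k)}\Big).$$
By Item 1 of Theorem 2, this $\beta$ is optimal in the same parameter range.

### 2.1 Offline Rounding and Standard Tools

For $|X|\ge1$, the *fractional connection cost* of a point $j$ is
$$f_j(X)=\int_0^\infty\big(1-X(B(j,\rho))\big)^+d\rho ,\qquad f_R=\sum_{j\in R}f_j .$$
This is the cost of assigning $j$ to its nearest unit of mass. It is nonincreasing in $X$ and 1-Lipschitz in $j$, and $f_j(\mathbf 1_F)=d(j,F)$. The standard $k$-median LP minimizes $f_R(X)$ subject to $|X|\le k$. The *unit radius* of $j$ under $X$ is the least $\rho$ with $X(B(j,\rho))\ge1$.

**Definition 2.** *A ratio $\alpha\in[1,4]$ is admissible if there are a constant $c$ and a polynomial-time algorithm that, on every finite rational metric $k$-median instance with specified candidates, returns at most $k+c$ facilities of cost at most $\alpha$ times the LP optimum.*

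**Theorem 3** (OpenAI [23]). *For every fixed small $\varepsilon>0$, the ratio $1+2/e+\varepsilon$ is admissible.*

This is the intermediate guarantee from which [23] derives its main theorem; see Section 2.2 there.

**Remark 2.** We prove Theorem 1 with ratio $\alpha+\varepsilon$ for every admissible $\alpha$. The preprint [23] supplies only the value of $\alpha$. One may instead use $1.9999$ from [7] or $3.25$ from [9]. These two algorithms are randomized, and are repeated until their cost is within a factor $1+\varepsilon$ of the guarantee.

From now on, fix an admissible $\alpha$ and assume that $1/\varepsilon\ge100$ is an integer. It suffices to obtain ratio $\alpha+O(\varepsilon)$, where $O(\cdot)$ hides absolute constants. We round all distances up to multiples of $D/T$. This preserves the triangle inequality and adds at most $rD$ to the connection cost of any benchmark. Multiplicative updates are described in exact arithmetic.

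The next three lemmas are standard and are proved in Appendix A. Lemma 2 is due to Blum and Burch [4], and Lemma 3 is a form of randomized metarounding [8].

**Lemma 1.** *Let $G_0$ be a $k$-set, and let $G_1,G_2,\dots$ be multisets of at most $k$ candidates, given online. Starting from $G_0$, one can maintain $k$-sets $F_t$ that contain every point of $G_t$ and have no larger total moving distance.*

**Lemma 2.** *Suppose $N$ experts have nonnegative losses that differ by at most $G$ within each round, and a switch costs at most $G$. There is a learner whose expected loss plus switching cost is at most $1+\varepsilon$ times the best expert's loss, plus $O(G\ln N/\varepsilon)$.*

**Lemma 3.** *There is an integer constant $C$ such that, given $X$ with $|X|\ge1$, one can sample $F\subseteq\mathcal F$ with $|F|\le|X|+C$ and $\mathbb E\,d(j,F)\le(\alpha+O(\varepsilon))f_j(X)$ for every point $j$. The time is polynomial in the input length and the aspect ratio of the metric.*

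## 3 Overview of Our Approach

We first solve instances in which most of the benchmark's facilities lie in a known set, and the benchmark uses slightly fewer facilities than the learner. Section 3.1 solves them fractionally and Section 3.2 rounds the solution. Section 3.3 reduces Problem 1 to such instances.

### 3.1 A Fractional Relaxation for Anchored Instances

**Definition 3.** *Let $A\subseteq\mathcal F$ be a set of $k\ge2$ points, called anchors. For $a\in A$, put $\Delta_a=d(a,A\setminus\{a\})$ and $\mu_a=d(a,\mathcal F\setminus\{a\})$. A triple $(A,m,\theta)$ is an anchoring if $\theta\le\varepsilon$, $\theta m\ge C+1$, and $\mu_a\ge\theta\Delta_a$ for all $a\in A$.*

**Problem 2** (*Anchored clustering*). *The learner plays Problem 1 and knows an anchoring $(A,m,\theta)$, where $m\le k$ and $\ell:=20\theta m$ are integers. A benchmark is any sequence $H_1,H_2,\dots$ of $(k-\ell)$-subsets of $\mathcal F$ that makes at most $m$ single-facility swaps in total, and whose members all contain a common set of $k-m$ anchors.*

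**Theorem 4.** *For every $\gamma'\ge0$, a deterministic online algorithm for Problem 2 produces $Y_t\in\mathbb R_+^{\mathcal F}$ with $1\le|Y_t|\le k-16\theta m$ and $\|Y_t-\mathbf 1_A\|_1\le3m$. For every benchmark,*
$$\sum_tf_{R_t}(Y_t)+\gamma'D\sum_t\|Y_{t+1}-Y_t\|_1\le\sum_tC_{R_t}(H_t)+O\Big(\frac{(r+\gamma')Dm\ln(2n/m)}{\theta}\Big).$$

### 3.2 From Fractional to Integral Placements

We write $\kappa(\theta)$ for a quantity of size $\exp(O_\varepsilon(\log^2(1/\theta)))$. Its value may change between occurrences.

**Theorem 5.** *Let $(A,m,\theta)$ be an anchoring. Let $Y_1,Y_2,\dots$ be a fixed sequence of nonnegative vectors, given online, with $1\le|Y_t|\le k-5\theta m$ and $\|Y_t-\mathbf 1_A\|_1\le m$. Starting from $F_0=A$, Round&Patch maintains $k$-sets $F_t$ such that:*

1. *$\mathbb E\,d(j,F_t)\le(\alpha+O(\varepsilon))f_j(Y_t)$ for all $j$ and $t$.*
2. *$\mathbb E\sum_tM(F_{t-1},F_t)\le\kappa(\theta)D\big(m+\sum_t\|Y_{t+1}-Y_t\|_1\big)$.*

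Apply Theorem 5 with $3m$ in place of $m$ to the output of Theorem 4 with $\gamma'=\kappa(\theta)\gamma$. This gives the following.

**Theorem 6.** *Problem 2 has an algorithm whose expected cost, including the initial move from $A$, is at most*
$$(\alpha+O(\varepsilon))\sum_tC_{R_t}(H_t)+\kappa(\theta)(r+\gamma)Dm\ln(2n/m).$$

### 3.3 Overall Online Learning Algorithm

Let $k_{\min}=100(C+1)/\varepsilon^2$. If $k<2k_{\min}$, we apply Lemma 2 to all placements. Otherwise let $k_s=\lfloor k/2^s\rfloor$, and let $S\ge1$ be the largest index with $k_S\ge k_{\min}$. For $1\le s\le S+1$, define
$$\delta_s=\frac{\varepsilon^2}{\min(s,S+2-s)^2},\qquad m_s=\min\Big(k,\frac{20k_{s-1}}{\delta_s^2}\Big).$$
For $s\le S$, put $\ell_s=\lfloor\delta_sk_s\rfloor$ and $\theta_s=\ell_s/(20m_s)$. Put $\ell_{S+1}=0$. We have $k_s\ge2^{S-s}k_{\min}$, and $2^x/(x+2)^2\ge2/9$ for integers $x\ge0$. Hence
$$\sum_s\delta_s\le4\varepsilon^2,\qquad m_{S+1}=O_\varepsilon(1),\qquad \theta_sm_s\ge C+1,\qquad \frac{\delta_s^3}{2400}\le\theta_s\le\frac{\delta_s}{20}. \tag{1}$$

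Let $\mathrm{APX}(R,k')$ be a deterministic 7-approximate $k'$-median solution for $R$ with exactly $k'$ facilities [2]. The budget $W=\Theta_\varepsilon(U)$ is fixed in Appendix B and satisfies $W\ge2rD$.

**Algorithm 1** (stage $s$ with anchors $A$). Write $\delta=\delta_s$. All subroutines use moving weight $2\gamma$.

1. The *core* of $a\in A$ is $K_a=B(a,\delta\Delta_a)$. Extend the metric by a new candidate $a^\circ$, the *twin* of $a$, attached to $a$ as a leaf at distance $\delta\Delta_a$. Let $A^\circ$ be the set of twins. Initially all anchors are *active*.
2. An active anchor $a$ *captures* every client within distance $\Delta_a/8$. Use Lemma 2 to choose $x_a\in K_a$ in each round. The loss of a point of $K_a$ is its total distance to the clients that $a$ captures in that round.
3. Replace each captured client by the twin of its anchor, and feed the resulting requests to a *virtual learner* on the extended metric.
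   - For $s\le S$, this is the algorithm of Theorem 6 for $(A^\circ,m_s,\theta_s)$.
   - For $s=S+1$, it is Lemma 2 applied to the $k$-sets that omit at most $m_s$ twins. It restarts whenever an anchor retires.
4. Play the virtual learner's placement, with each twin $a^\circ$ replaced by $x_a$.
5. Let $L_a=\min_{i\in K_a}\sum_jd(j,i)$, where the sum is over all clients captured by $a$ so far. At the end of a round, $a$ *retires* (becomes inactive) if $L_a>\tau:=\delta^2W/(8k_{s-1})$.

**Algorithm 2** (overall algorithm). Run independent *phases*, and pass the resulting multisets through Lemma 1. A phase begins with stage 1 and an arbitrary $k$-set $A_1$ of anchors. After each round of stage $s$, let $R$ be all the clients of the phase so far.

1. If $C_R(\mathrm{APX}(R,k))>W/2$, start a new phase.
2. Otherwise, if $s\le S$ and $C_R(\mathrm{APX}(R,k-k_s))>14W$, start stage $s+1$ with anchors $A_{s+1}=\mathrm{APX}(R,k)$.

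Phases, stages and retirements depend only on the requests. Every subroutine therefore faces a fixed input sequence. Appendix B derives Theorem 1 from Theorem 6.

## 4 Horizon-Free Regret for the Fractional Problem

We use entropic mirror descent with a shift, as in [18, 10]. Let $\nu=m/|\mathcal F|$. For a vector $x$ with entries in $[0,1]$, define $x'=\mathrm{Step}(x,g)$ by
$$x'_i+\nu=\operatorname{clip}_{[\nu,1+\nu]}\big(c\,(x_i+\nu)e^{-\eta g_i}\big),$$
where $c>0$ is chosen so that $|x'|=|x|$.

**Algorithm 3.** Let $\eta=\theta/((r+8\gamma')D)$. Maintain closings $u_t\in[0,1]^A$ of mass $m$ and openings $y_t\in[0,1]^{\mathcal F}$ of mass $m-\ell$, initially arbitrary. Vectors on $A$ are extended by zero.

1. Let $q_t=(u_t+\nu\mathbf 1_A)+(y_t+\nu\mathbf 1_{\mathcal F})$. Play $Y_t=\mathbf 1_A-u_t+y_t+\theta q_t$.
2. For $j\in R_t$, let $v_j$ be its unit radius under $Y_t$. Put $g_{t,i}=\sum_{j\in R_t}(v_j-d(j,i))^+$.
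3. Set $u_{t+1}=\mathrm{Step}(u_t,g_t)$ and $y_{t+1}=\mathrm{Step}(y_t,-g_t)$.

The extra mass $\theta q_t$ pays for both the movement and the second-order term of mirror descent. This is why $T$ does not appear in Theorem 4. The proof is in Appendix C.

## 5 The Round&Patch Rounding

The scheme rounds once per *epoch* and then adds a few facilities as new fractional mass arrives. The rounded solution must combine well with facilities that are not yet known. We model such a facility as a penalty $\pi$ that a client may pay instead of connecting.

**Lemma 4.** *Given $X$ with $|X|\ge1$, a nonempty $P\subseteq\mathcal F$ and a finite set $\Pi\subseteq(0,D]$, one can sample $F$ with $|F|\le|X|+C$ such that, for all $j\in V$ and $\pi\in\Pi$,*
$$\mathbb E\min\big(\pi,d(j,F\cup P)\big)\le(\alpha+O(\varepsilon))\int_0^\pi\Big(1-X\big(\{i:\max(d(j,i),\,d(i,P)-\pi)\le\rho\}\big)\Big)^+d\rho .$$
*In particular, $\pi=D$ gives $\mathbb E\,d(j,F\cup P)\le(\alpha+O(\varepsilon))f_j(X)$.*

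The added facilities come from the following sampler.

**Lemma 5.** *Let $\zeta\in(0,1)$, and let $\hat z_t\in\mathbb R_+^{\mathcal F}$ be a fixed sequence that starts at zero and is nondecreasing in each coordinate. One can maintain random multisets $Q_t$ such that:*

1. *$|Q_t|$ is nondecreasing and $\mathbb E|Q_t|=O(|\hat z_t|/\zeta^2)$.*
2. *The total moving distance up to time $t$, counting $D$ per insertion, is at most $24D|Q_t|$.*
3. *If $0\le\pi\le D$ and $\hat z_t(B(j,\pi))\ge\zeta$, then $\mathbb E(d(j,Q_t)-\pi)^+\le\zeta\pi$.*

Set
$$\lambda=\frac{\varepsilon\theta}3,\qquad\zeta=\frac{\varepsilon\lambda}4,\qquad L=\frac{36}{\varepsilon^2\zeta\theta},\qquad h=\Big\lceil\frac{\ln(4/\lambda)}\varepsilon\Big\rceil .$$
Let $\Pi$ consist of $D$ and all positive numbers $(1-\varepsilon)^gd(j,i)$ with $0\le g\le h$.

**Algorithm 4** (Round). An epoch starts at time $t_0$, with $Y=Y_{t_0}$ and fresh randomness.

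1. Call an anchor $a$ *full* if $Y_a\ge1-\varepsilon$. Call it *tight* if it is full and another full anchor lies within $2\Delta_a$. Let $\mathcal T$ be the set of tight anchors. Obtain $X^0$ from $Y$ by multiplying all coordinates outside $\mathcal T$ by $1+\lambda$.
2. Let $\Psi(X)=\sum_{a\in\mathcal T}f_a(X)/\mu_a$. By linear programming, find $w\ge0$ minimizing $\Psi(X^0+w)+L|w|$. Put $X=X^0+w$, and let $\rho_j$ be the unit radius of $j$ under $X$.
3. For $p\in\mathcal F$, define
$$I_1(p)=\{i:d(i,p)<\rho_i/2\},$$
$$I_2(p)=\{i\notin\mathcal T:\ \rho_i>0,\ \ d(i,p)\le2\rho_i/\varepsilon,\ \ d(i,p)\le d(i,P)-\zeta\rho_i/4\}.$$
Start with an arbitrary singleton $P$. While some $p$ has $X(I_2(p))>L$, add $p$ to $P$. For the final $P$, put $I(p)=I_1(p)\cup I_2(p)$.
4. Sample $F$ by Lemma 4.

**Algorithm 5** (Patch). At each time $t\ge t_0$:

1. Let $z=\sum_{t_0<t'\le t}(Y_{t'}-Y_{t'-1})^+$, so that $Y_t\le Y+z$.
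2. Put $z^{(0)}=z$ and $z^{(g+1)}_i=(X_i/\zeta)\cdot z^{(g)}(\{p:i\in I(p)\})$. Feed $\hat z=\sum_{g=0}^hz^{(g)}$ to Lemma 5 to obtain $Q_t$.
3. Let $O_t=\{a\in\mathcal T:f_a(X)>(1+\varepsilon)f_a(X+z)\}$ and $J_t=|Q_t|+|O_t\setminus(F\cup P)|$.
4. If $K|z|>\varepsilon\theta m$ or $J_t>\theta m$, start a new epoch at time $t$. Here $K$ is given by Lemma 6. Otherwise play $G_t$, the set $F\cup P\cup O_t$ together with the multiset $Q_t$.

The multisets $G_t$ are turned into $k$-sets by Lemma 1. The next two lemmas concern a single epoch, continued without the stopping rule.

**Lemma 6.** *We have $|F\cup P|\le|Y|+4\theta m$ and $\mathbb E|A\setminus(F\cup P)|=O(m/\theta)$. The count $J_t$ is nondecreasing, and $\mathbb EJ_t\le K|z|$ for some $K=\kappa(\theta)$.*

**Lemma 7.** *For all $j$ and $t$, $\mathbb E\,d(j,G_t)\le(\alpha+O(\varepsilon))f_j(Y+z)$.*

Appendix D proves Lemmas 4–7 and Theorem 5.

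## 6 Conclusion

Moving costs do not prevent a polynomial-time learner from reaching the offline threshold $1+2/e$ up to $\varepsilon$. At this ratio, the additive cost of learning is $\Theta_\varepsilon((r+\gamma)kD\log(2n/k))$ when $n=\Omega(kr^2)$, however long the horizon.

**Limitations:** The constants and the exponent of the running time depend heavily on $\varepsilon$. Theorem 1 covers $\mathcal F=V$, but the hardness of $1+2/e$ uses restricted candidates, so we do not claim that the ratio is optimal in that special case.

# Appendix

## A Proofs of Section 2

**Proof of Lemma 1.** Use the potential $M(F,G)$, where $F$ is the current $k$-set. When $G$ moves, the potential rises by at most the distance moved. By the triangle inequality, some optimal matching pairs every facility standing on a point of $G$ with a copy of that point. If a point $g$ of $G$ is not in $F$, move the facility matched to $g$ onto $g$. This uncovers no point of $G$, and it lowers the potential by the distance moved. Repeat until $F$ covers $G$. ∎

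**Proof of Lemma 2.** Subtract the minimum loss of each round, so that the loss vectors $l_t$ have entries in $[0,G]$. The bound for these losses implies the bound for the original ones. Exponential weights $p_t$ with rate $\eta=\varepsilon/(3G)$ satisfy
$$(1-\eta G)\sum_t\langle p_t,l_t\rangle\le\min_i\sum_tl_{t,i}+\frac{\ln N}\eta .$$
Since $p_{t+1,i}\ge p_{t,i}(1-\eta l_{t,i})$, a maximal coupling switches experts with probability at most $\eta\langle p_t,l_t\rangle$. The total cost is thus at most $(1+\eta G)\sum_t\langle p_t,l_t\rangle$. ∎

**Proof of Lemma 3.** Let the metric have $N$ points and positive distances in $[1,\Gamma]$. Truncate each $X_i$ at 1 and round it up to a multiple of $1/N$. This adds at most 1 to the mass and increases no $f_j$. Now each $f_j$ is zero or lies in $[1/N,\Gamma]$.

Take a probability vector $p$ on the points with $f_j>0$. Give these points weight $(p_j+\varepsilon/N)/f_j$, and give all other points weight 5. The weighted cost of $X$ is at most $1+\varepsilon$. Up to scaling and a factor $1+\varepsilon$, the weights can be represented by polynomially many copies of the points. If distinct clients are required, attach the copies as leaves at negligible distance.

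Run the offline algorithm with budget $\lceil|X|\rceil$ for the rounded $X$. It returns $F$ of weighted cost at most $\alpha(1+\varepsilon)^3<5$. Consequently:

- $d(j,F)=0$ whenever $f_j=0$;
- $d(j,F)/f_j\le5N/\varepsilon$ for all other $j$;
- $\sum_jp_j\,d(j,F)/f_j\le\alpha+O(\varepsilon)$.

This is an oracle of polynomial width. Multiplicative weights over $p$ [1] gives polynomially many sets $F$ such that the average of $d(j,F)/f_j$ is at most $\alpha+O(\varepsilon)$ for every $j$ with $f_j>0$. Output one of them uniformly at random, and take $C=\lceil c\rceil+2$. ∎

**Proof of Theorem 2.** *Item 1.* By scaling, assume $D=2$. Let $q=\lceil4/(2-\alpha)\rceil$, and let $h$ be the largest even integer with $k(q^h+hqr)\le n$. If $c$ is small enough, then $h\ge2$ and $h=\Theta_\alpha(\log(2n/k))$.

Create *sites* $(g,x)\in[k]\times[q]^h$. For every triple $(g,i,s)\in[k]\times[h]\times[q]$, create $r$ client points. A site $(g,x)$ is at distance 1 from the client points of the triples $(g,i,x_i)$. All other distances are 2, including those to any padding points.

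Draw $x^1,\dots,x^k\in[q]^h$ independently and uniformly. The input has $kh/2$ blocks, each of $b=\max(1,\lfloor\gamma/(2r)\rfloor)$ rounds. Each block picks a uniformly random unused pair $(g,i)$. In every round it presents the $r$ client points of $(g,i,x^g_i)$. The placement $\{(g,x^g)\}_{g}$ pays $rb$ per block.

Given the past, each triple is the next one with probability at most $2/(khq)$. Compared with distance 2, a facility on a site saves 1 per client on $h$ triples. A facility on a client point saves at most $2\le h$ per client on one triple. The expected connection cost in the first round of a block is therefore at least $r(2-2/q)$.

The whole block costs at least $b$ times the connection cost of its first round. This is clear if the learner does not move after that round. If it does move, then $b\ge2$ and it pays at least $\gamma\ge2rb$. Hence
$$\mathbb E[\mathrm{ALG}-\alpha\,\mathrm{OPT}]\ge\frac{2-\alpha}2\cdot rb\cdot\frac{kh}2=\Omega_\alpha(U),$$
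because $rb=\Theta(r+\gamma)$. Some sequence in the support attains this bound, and its length is $khb/2=O(U/(rD))$.

*Item 2.* For distances in $\{1,2,3\}$ and any fixed $\xi>0$, it is NP-hard to distinguish $k$-median optimum $|R|$ from optimum at least $(1+2/e-\xi)|R|$ [13, 19]. Present $R$ for polynomially many rounds to a learner of ratio $\alpha<1+2/e-2\xi$. In the first case, the cheapest placement played has expected cost at most $(\alpha+\xi)|R|$. By Markov's inequality, it certifies that case with constant probability. ∎

## B Proofs of Section 3

**Roadmap.** Claim 1 shows that the anchors locate most of the optimum. Claim 2 finds spare facilities. Claim 3 bounds the cost of a stage. We then sum over stages and phases.

Fix a phase. Let $F^*$ be an optimal $k$-set for its clients, of cost $\mathrm{OPT}_{\rm ph}$. The test for ending the phase fails before its last round, so $\mathrm{OPT}_{\rm ph}\le W/2+rD\le W$. If the test does end the phase, then $\mathrm{OPT}_{\rm ph}>W/14$.

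Fix a stage $s$, and drop the index from $A_s,\delta_s,m_s,\ell_s$. The open balls of radius $\Delta_a/2$ around the anchors are pairwise disjoint.

**Claim 1.** *$F^*$ misses at most $3k_{s-1}/\delta$ cores. Hence $M(A,F^*)\le(\delta k+3k_{s-1}/\delta)D$.*

*Proof.* The case $s=1$ is trivial. Otherwise put $x=k_{s-1}$, and let $R$ be the clients of the phase before this stage. Both $A$ and $F^*$ cost at most $W$ on $R$, while every $(k-x)$-set costs more than $2W$.

Let $n_a$ be the number of clients of $R$ assigned to $a$. Call $a$ *cheap* if $n_a\Delta_a\le W/x$. The graph joining each anchor to one nearest other anchor is 3-colorable. If there were $3x$ cheap anchors, we could delete $x$ of one color and reassign their clients to the neighbors. This would give a $(k-x)$-set of cost at most $2W$. So fewer than $3x$ anchors are cheap.

Suppose $a$ is not cheap and $F^*$ misses $K_a$. Then its clients satisfy
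$$\sum_j\big(d(j,a)+d(j,F^*)\big)\ge n_a\delta\Delta_a>\delta W/x.$$
There are at most $2x/\delta$ such anchors, and $3x+2x/\delta\le3x/\delta$. ∎

For the rest of the stage analysis, $C(\cdot)$ denotes connection cost on the clients of the stage.

**Claim 2.** *There is $F'\subseteq F^*$ with $|F'|=k-\ell$ and $C(F')\le C(F^*)+31\delta W\le2W$.*

*Proof.* For $s=S+1$, take $F'=F^*$. Otherwise, the stopping rule gives a $(k-k_s)$-set $G$ with $C(G)\le14W+rD\le15W$. Move each point of $G$ to its nearest point of $F^*$, and pad within $F^*$. This gives $G'\subseteq F^*$ of size $k-k_s$ with $C(G')\le2C(G)+C(F^*)\le31W$.

Delete from $F^*$ a uniformly random $\ell$-subset of $F^*\setminus G'$. A client $j$ loses its nearest facility with probability at most $\ell/k_s\le\delta$, and then pays at most $d(j,G')$. Some outcome therefore satisfies the claim. ∎

**Claim 3.** *The expected cost of the stage, including a start from $A$ and a return to $A$, is at most*
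$$(\alpha+O(\varepsilon))C(F^*)+O(\delta W)+O_\varepsilon(\delta U)+E_s,$$
*where $E_s=\kappa(\theta_s)(r+\gamma)Dm\ln(4n/m)$ for $s\le S$, and $E_{S+1}=O_\varepsilon((r+\gamma)D\ln 2n)$.*

*Proof.* Call $a$ *regular* if $F'$ has exactly one point at distance less than $\Delta_a/2$ from $a$, and this point lies in $K_a$. Call the other anchors *exceptional*.

*Counting anchors.* The set $F'$ misses at most $3k_{s-1}/\delta+\ell\le4k_{s-1}/\delta$ cores. It has at most that many points beyond one per core that it meets. So at most $8k_{s-1}/\delta$ anchors are exceptional. The final value of every $L_a$ is at most $\tau+rD$, so
$$\sum_{a\text{ exceptional}}L_a\le\delta W+mrD. \tag{2}$$

A client captured by a regular anchor $a$ is within $\Delta_a/4$ of the point of $F'$ in $K_a$. It is at least $3\Delta_a/8$ from the other points of $F'$. Let $C_1$ be the cost of $F'$ on clients captured by regular anchors, and let $C_2=C(F')-C_1$. Then
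$$\sum_{a\text{ regular}}L_a\le C_1\le2W. \tag{3}$$
So at most $2W/\tau=16k_{s-1}/\delta^2$ regular anchors retire. Altogether, at most $m$ anchors are exceptional or ever retire.

*A virtual benchmark.* Call $a$ *hit* if $d(a,F')\le\varepsilon\Delta_a$. Regular anchors are hit. Obtain $H_t$ from $F'$ as follows: for every hit anchor $a$ that is active in round $t$, replace the point of $F'$ nearest to $a$ by $a^\circ$. Then $|H_t|=k-\ell$, each retirement causes at most one swap, and at least $k-m$ twins lie in every $H_t$.

A replacement moves a facility by at most $2\varepsilon\Delta_a$. Suppose a point $x\in V$ is farther than $\Delta_a/8$ from every active hit anchor $a$. Then it is at least $(1/8-\varepsilon)\Delta_a$ from the facility replaced at $a$, and so
$$d(x,H_t)\le(1+O(\varepsilon))\,d(x,F'). \tag{4}$$
This applies to uncaptured clients and to anchors that are not hit.

A client captured by a hit anchor has virtual cost zero under $H_t$. Now suppose $j$ is captured by an anchor $a$ that is not hit, and let $i_a\in K_a$ attain the final $L_a$. Since $\delta\Delta_a\le\varepsilon d(a,F')$, inequality (4) gives $d(a^\circ,H_t)\le(1+O(\varepsilon))d(a,F')$. The triangle inequality gives $(1-\varepsilon)d(a,F')\le d(j,i_a)+d(j,F')$. By (2), the total virtual cost of $(H_t)$ is at most
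$$(1+O(\varepsilon))(C_2+\delta W+mrD). \tag{5}$$

*The virtual learner.* The extended metric has at most $2n$ points and diameter at most $2D$. A twin $a^\circ$ is at least $\delta\Delta_a$ from every other candidate, and within $2\Delta_a$ of another twin. By (1), $(A^\circ,m,\theta_s)$ is an anchoring for $s\le S$. Theorem 6 bounds the virtual learner's expected cost by $\alpha+O(\varepsilon)$ times (5), plus $E_s$.

For $s=S+1$, there are $(2n)^{O_\varepsilon(1)}$ experts, at mutual moving distance $O_\varepsilon(D)$. There are at most $m=O_\varepsilon(1)$ restarts, and between restarts $H_t$ is a fixed expert. Lemma 2 gives the same bound.

*The real cost.* The map $a^\circ\mapsto x_a$ that fixes $V$ is 1-Lipschitz. An uncaptured client therefore pays at most its virtual cost. A client $j$ captured by $a$ pays at most its virtual cost plus $d(j,x_a)$.

The real movement is at most the virtual movement, plus the movement of the points $x_a$, plus $\delta kD$ at the start. Returning to $A$ at most doubles it, which the weight $2\gamma$ accounts for.

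The cores are disjoint and have diameter at most $2\delta D$. In particular, $\sum_a\ln|K_a|\le k\ln(n/k)$. By Lemma 2, the core learners together cost at most $(1+\varepsilon)\sum_aL_a+O_\varepsilon(\delta U)$. Combine this with (2), (3), (5) and Claim 2, and absorb the $O(mrD)$ terms into $E_s$. ∎

**Proof of Theorem 1.** Between stages, the movement from $A_s$ to $A_{s+1}$ is at most $M(A_s,F^*)+M(F^*,A_{s+1})$, which Claim 1 bounds. Between phases it is at most $kD$. By (1) and the definitions,
$$\frac1{\delta_s}\le\frac{s^2}{\varepsilon^2},\qquad k2^{-s}\le m_s\le\frac{40s^4k2^{-s}}{\varepsilon^4},\qquad\kappa(\theta_s)=e^{O_\varepsilon(\log^2(2s))}.$$
The series $\sum_ss^52^{-s}e^{O_\varepsilon(\log^2(2s))}$ converges, and $\ln 2n\le k\ln(2n/k)$. Hence $\sum_sE_s=O_\varepsilon(U)$, and the transitions also cost $O_\varepsilon(U)$. Summing Claim 3 over the stages, a phase has expected cost at most
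$$(\alpha+O(\varepsilon))\,\mathrm{OPT}_{\rm ph}+O(\varepsilon^2W)+c_\varepsilon U,$$
where $c_\varepsilon\ge1$ does not depend on $W$. For $k<2k_{\min}$, the same bound holds if we restart the learner of Lemma 2 in each phase.

Set $W=c_\varepsilon U/\varepsilon$. Every phase then costs $O(W)$ in expectation. A phase ended by the test has $W<14\,\mathrm{OPT}_{\rm ph}$, so it costs at most $(\alpha+O(\varepsilon))\mathrm{OPT}_{\rm ph}$. If the benchmark does not change during a phase, it pays at least $\mathrm{OPT}_{\rm ph}$ there. At most $N+1$ phases are unfinished or contain a change. The cost bound follows by Theorem 3 and rescaling $\varepsilon$.

It remains to check the running time. The last stage has polynomially many experts. In every call to Lemma 3, all lengths are $O(D)$ and are multiples of $(D/T)\delta_s\varepsilon^h$. Since $\varepsilon^{-h}=\theta_s^{-O_\varepsilon(1)}$, the aspect ratio is polynomial. All other steps are clearly polynomial. ∎

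## C Analysis of the Fractional Learner (Proofs of Section 4)

**One step.** Let $x'=\mathrm{Step}(x,g)$ with $\eta\|g\|_\infty\le1$. Write $q=x+\nu$, $q'=x'+\nu$ and $\tilde q_i=q_ie^{-\eta g_i}$. Let $\mathrm{KL}(p,q)=\sum_i(p_i\ln(p_i/q_i)-p_i+q_i)$.

By the optimality conditions, $q'$ is the KL projection of $\tilde q$ onto the vectors of mass $|q|$ with entries in $[\nu,1+\nu]$. For any $p$ in this set, the Pythagorean inequality and $e^{-y}\le1-y+y^2$ for $|y|\le1$ give
$$\langle g,q-p\rangle\le\frac{\mathrm{KL}(p,q)-\mathrm{KL}(p,q')}\eta+\eta\|g\|_\infty\sum_iq_i|g_i|. \tag{6}$$
On this set, $\mathrm{KL}(\cdot,q)$ is Lipschitz in $\|\cdot\|_1$ with constant $\ln(1+1/\nu)\le\ln(2n/m)$.

Let $\bar q$ be $\tilde q$ clipped to $[\nu,1+\nu]$. All entries of $q'-\bar q$ have the same sign, and $|q'|=|q|$. Hence $\|q'-\bar q\|_1\le\|\bar q-q\|_1\le\|\tilde q-q\|_1$, and so
$$\|x'-x\|_1\le4\eta\sum_iq_i|g_i|. \tag{7}$$

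**Proof of Theorem 4.** We have $|q_t|\le4m$ and $|Y_t|=k-\ell+\theta|q_t|$, which gives the stated bounds on $Y_t$. For every $Y$,
$$f_j(Y)\ge\int_0^{v_j}\big(1-Y(B(j,\rho))\big)d\rho=v_j-\sum_iY_i(v_j-d(j,i))^+,$$
with equality at $Y=Y_t$.

Let $u^*$ be the indicator of the $m$ anchors outside the benchmark's common set. Write $\mathbf 1_{H_t}=\mathbf 1_A-u^*+y_t^*$. Then $y^*_t$ is a 0/1 vector of mass $m-\ell$, and $\sum_t\|y^*_{t+1}-y^*_t\|_1\le2m$. Therefore
$$f_{R_t}(Y_t)-C_{R_t}(H_t)\le\langle g_t,\mathbf 1_{H_t}-Y_t\rangle=\langle g_t,u_t-u^*\rangle+\langle-g_t,y_t-y^*_t\rangle-\theta\langle g_t,q_t\rangle .$$

Put $G=\sum_t\langle g_t,q_t\rangle$, and note that $0\le g_{t,i}\le rD$. Sum (6) for both sequences, using the Lipschitz bound for the initial divergences and for the changes of $y_t^*$. This gives
$$\sum_t\big(f_{R_t}(Y_t)-C_{R_t}(H_t)\big)\le\frac{6m\ln(2n/m)}\eta+(\eta rD-\theta)G .$$
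By (7), $\sum_t\|Y_{t+1}-Y_t\|_1\le8\eta G$. Add $\gamma'D$ times this inequality. The terms in $G$ cancel, because $\eta(r+8\gamma')D=\theta$. ∎

## D Analysis of Round&Patch (Proofs of Section 5)

### D.1 Rounding with Penalties (Proof of Lemma 4)

Build a graph on $\mathcal F$ together with a client $c_{j,\pi}$ and a *private* candidate $p_{j,\pi}$ for each pair $(j,\pi)$. Join $c_{j,\pi}$ to $p_{j,\pi}$ by an edge of length $\pi$. Join it to each $i\in\mathcal F$ by an edge of length $\max(d(j,i),d(i,P)-\pi)$. Take the shortest-path metric, identifying points at distance zero.

Extend $X$ by mass 1 on every private candidate, and apply Lemma 3. Private candidates have fractional cost zero, so all of them are opened. The set $F$ of opened real candidates thus has size at most $|X|+C$. The fractional cost of $c_{j,\pi}$ is at most the integral in the statement.

It remains to show that every opened candidate is at distance at least $\min(\pi,d(j,F\cup P))$ from $c_{j,\pi}$.

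- A path to $p_{j,\pi}$ has length at least $\pi$.
- A path to $i\in\mathcal F$ has length at least $d(j,i)$, by the triangle inequality.
- A simple path to another private candidate ends with $i,c_{j',\pi'},p_{j',\pi'}$ for some $i\in\mathcal F$. Its length is at least $d(j,i)+(d(i,P)-\pi')+\pi'\ge d(j,P)$. ∎

### D.2 The Sampler (Proof of Lemma 5)

The multiset $Q_t$ has a deterministic part, based on a hierarchy of nets as in [21], and a random part.

Let $\sigma_g=2D\cdot100^{-g}$ for $0\le g\le H$, where $22\sigma_H$ is less than the smallest positive distance. A pair $(i,g)$ with $i\in\mathcal F$ is *heavy* if $\hat z(B(i,\sigma_g))\ge\zeta$. After each update, scan the levels in increasing order. One at a time, insert as a *node* each heavy pair $(i,g)$ that has no level-$g$ node within $10\sigma_g$.

The parent of a new node at level $g\ge1$ is the currently nearest node of level $g-1$. It lies within $10\sigma_{g-1}$, because $(i,g-1)$ is also heavy. So all descendants of a level-$g$ node lie within $11\sigma_g$ of it.

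A level-$g$ node is *fresh* if, when it was inserted, no deeper node lay within $3\sigma_g$. A *holder* is a fresh node with no fresh proper descendant. We keep one facility on each holder.

*Number of holders.* We show that the balls $B(i,\sigma_g)$ of the holders are disjoint, so that there are at most $|\hat z|/\zeta$ holders. This is clear for equal levels. Suppose the ball of a holder $u$ at level $g$ meets the ball of a deeper holder $x$. The ancestor $w$ of $x$ at level $g+1$ (possibly $x$ itself) is within $2\sigma_g$ of $u$. Since $u$ is fresh, $w$ was inserted after $u$. All other level-$g$ nodes are more than $8\sigma_g$ from $w$, so $u$ is its parent. Then $x$ is a fresh descendant of $u$, a contradiction.

*Movement.* A new fresh node becomes a holder, and at most one of its ancestors was a holder. If there is one, move that ancestor's facility to the new node. Otherwise insert a facility. The level of a facility only increases, so it travels at most $11\sum_g\sigma_g\le23D$ in total.

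*Covering.* Every level-$g$ node is within $12\sigma_g$ of a holder. This follows by induction from level $H$, since a node that is not a holder has a deeper node within $11\sigma_g$.

Suppose $\hat z(B(j,\pi))\ge\zeta$. Pick $i\in B(j,\pi)$ and the largest $g\le H$ with $\sigma_g\ge2\pi$. Then $(i,g)$ is heavy, so some holder is within $22\sigma_g$ of $i$. If $g=H$, that holder is at $i$ itself. Otherwise $\sigma_g<200\pi$. In both cases $d(j,Q_t)\le5000\pi$.

*The random part.* Let $\Lambda=\zeta^{-1}\ln(5000/\zeta)$. Give each candidate $i$ an independent uniform threshold in $(0,1]$, and insert $i$ when $\Lambda\hat z_i$ reaches it. This adds at most $\Lambda|\hat z|$ facilities in expectation. A ball of mass at least $\zeta$ is missed with probability at most $\zeta/5000$. Together with the covering bound, this proves Item 3. ∎

### D.3 Counting Facilities (Proof of Lemma 6)

At most $m/\varepsilon$ anchors are not full. If a full anchor is not tight, its nearest anchor is not full. Two such anchors $a,a'$ cannot share that nearest anchor: if $\Delta_{a'}\le\Delta_a$, we would have $d(a,a')\le2\Delta_a$, and $a$ would be tight. Hence
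$$|A\setminus\mathcal T|\le2m/\varepsilon,\qquad Y(\mathcal F\setminus\mathcal T)\le3m/\varepsilon,\qquad|X^0|\le|Y|+\theta m.$$

A tight anchor satisfies $f_a(Y)\le2\Delta_a(1-Y_a)^+$. So $\Psi(X)\le\Psi(X^0)\le2m/\theta$. Comparing $w$ with zero gives $|w|\le2m/(\theta L)\le\theta m$. In particular, $X(\mathcal F\setminus\mathcal T)\le4m/\varepsilon$.

Consider the construction of $P$. After the first added point $p$ with $i\in I_2(p)$, we have $d(i,P)\le2\rho_i/\varepsilon$. Each further such point lowers $d(i,P)$ by at least $\zeta\rho_i/4$. So $i$ is counted at most $9/(\varepsilon\zeta)$ times, and
$$|P|\le1+\frac{36m}{\varepsilon^2\zeta L}=1+\theta m.$$
Since $\theta m\ge C+1$, we get $|F\cup P|\le|Y|+4\theta m$.

By Lemma 4 with $\pi=D$ and Markov's inequality,
$$\Pr[a\notin F\cup P]=O(f_a(X)/\mu_a). \tag{8}$$
Thus $\mathbb E|A\setminus(F\cup P)|\le2m/\varepsilon+O(\Psi(X))=O(m/\theta)$.

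The optimality of $w$ gives $\Psi(X)-\Psi(X+z)\le L|z|$. Each $a\in O_t$ has $f_a(X)\le(2/\varepsilon)(f_a(X)-f_a(X+z))$. By (8),
$$\mathbb E|O_t\setminus(F\cup P)|=O(L|z|/\varepsilon).$$

If $i$ is a point of $I_1(p)$ farthest from $p$, then $I_1(p)\subseteq B(i,2d(i,p))$ and $2d(i,p)<\rho_i$. So $X(I_1(p))<1$, and hence $X(I(p))\le L+1$. Therefore
$$|\hat z|\le(h+1)\Big(\frac{L+1}\zeta\Big)^h|z|=\kappa(\theta)|z|.$$
Lemma 5 now gives $\mathbb EJ_t\le K|z|$. Finally, $z$, $\hat z$ and $O_t$ only grow, so $J_t$ is nondecreasing. ∎

### D.4 Bounding the Connection Cost (Proof of Lemma 7)

Fix $j$. Put $f=f_j(Y+z)$, $B_\rho=B(j,\rho)$ and $b=d(j,\mathcal T)$. Let $\pi_0$ be the least $\rho$ with $z(B_\rho)\ge\zeta$. Both $b$ and $\pi_0$ may be infinite.

For $\rho<\min(b,\pi_0)$, we have $X(B_\rho)\ge(1+\lambda)Y(B_\rho)$ and $z(B_\rho)<\zeta$. Hence
$$1-(Y+z)(B_\rho)\ge\frac{1-X(B_\rho)}{1+\lambda}+\frac\lambda4. \tag{9}$$

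**Case 1: $\rho_j\le\min(b,\pi_0)$.** Integrating (9) up to $\rho_j$ gives $f_j(X)\le(1+\lambda)f$. Apply Lemma 4 with $\pi=D$.

**Case 2: $b<\rho_j$ and $b\le\pi_0$.** Let $a$ be a tight anchor at distance $b$. Since $X(B_b)<1$ and $X_a\ge1-\varepsilon$, we have $(Y+z)(B_\rho)\le2\varepsilon$ for $\rho<b$. For $\rho\ge b$, use $B_\rho\subseteq B(a,\rho+b)$ and $Y\le X$. Then
$$f\ge(1-2\varepsilon)b+\int_{2b}^\infty\big(1-(X+z)(B(a,\rho))\big)^+d\rho\ge(1-4\varepsilon)b+f_a(X+z).$$
If $a\in O_t$, then $d(j,G_t)\le b\le(1+O(\varepsilon))f$. Otherwise
$$f_j(X)\le b+f_a(X)\le b+(1+\varepsilon)f_a(X+z)\le(1+O(\varepsilon))f,$$
and Lemma 4 with $\pi=D$ applies again.

**Case 3: $\pi_0<\min(b,\rho_j)$.** If $\pi_0=0$, Lemma 5 gives $d(j,Q_t)=0$. So assume $\pi_0>0$. Integrating (9) gives
$$\bar f:=\int_0^{\pi_0}(1-X(B_\rho))\,d\rho\le(1+\lambda)f,\qquad\pi_0\le4f/\lambda .$$
In particular, $\zeta\pi_0\le\varepsilon f$. Put $\pi_g=(1-\varepsilon)^g\pi_0\in\Pi$, so that $\pi_h\le f$. For $0<\pi\le\pi_0$, define
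$$\mathrm{Bad}(\pi)=\{i\in B_{(1-\varepsilon)\pi}:\ d(i,P)-\pi>d(j,i)+\zeta\pi\}.$$
These are the nearby candidates whose distance Lemma 4 overestimates by more than $\zeta\pi$.

*We claim that $\mathrm{Bad}(\pi)\subseteq I(p)$ for every $p\in B_\pi$.* Let $i\in\mathrm{Bad}(\pi)$. Then $i\notin\mathcal T$, because $\pi<b$. The ball $B(i,\varepsilon\pi)\subseteq B_\pi$ has $X$-mass below 1, so $\rho_i>\varepsilon\pi$. Hence $d(i,p)\le2\pi\le2\rho_i/\varepsilon$. If $i\notin I_1(p)$, then $\rho_i\le4\pi$ and
$$d(i,p)\le d(j,i)+\pi<d(i,P)-\zeta\pi\le d(i,P)-\zeta\rho_i/4 .$$
So $i\in I_2(p)$, which proves the claim.

By the claim, if $z^{(g)}(B_{\pi_g})\ge\zeta$, then $z^{(g+1)}\ge X$ on $\mathrm{Bad}(\pi_g)\subseteq B_{\pi_{g+1}}$. Let $g$ be the first index such that $g=h$ or $X(\mathrm{Bad}(\pi_g))<\zeta$, and put $\pi=\pi_g$. By induction, $\hat z(B_\pi)\ge z^{(g)}(B_\pi)\ge\zeta$. The value of $\pi$ is deterministic, so Lemma 5 gives
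$$\mathbb E\,d(j,G_t)\le\mathbb E\min\big(\pi,d(j,F\cup P)\big)+\varepsilon f .$$

If $g=h$, the first term is at most $\pi_h\le f$. Otherwise, for $\zeta\pi\le\rho\le\pi$, the set inside the integral of Lemma 4 contains $B_{(1-\varepsilon)(\rho-\zeta\pi)}\setminus\mathrm{Bad}(\pi)$. That integral is then at most
$$2\zeta\pi+\frac{\bar f}{1-\varepsilon}\le(1+O(\varepsilon))f,$$
and Lemma 4 completes the proof. ∎

### D.5 Combining the Epochs (Proof of Theorem 5)

Every multiset played has at most $|Y|+5\theta m\le k$ points, by Lemma 6 and the stopping rule. So Lemma 1 applies.

For an epoch starting at $t_0$, define its *deadline* as the first time at which $K|z|>\varepsilon\theta m$. The deadline is determined by $t_0$. For $t$ before the deadline, the epoch is still running at time $t$ exactly when $J_t\le\theta m$. By Lemma 6 and Markov's inequality, this has probability at least $1-\varepsilon$.

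*Item 1.* Condition on the start time $t_0$ of the epoch that contains $t$. Each epoch uses fresh randomness, so this conditions that randomness only on the event $J_t\le\theta m$. The bound of Lemma 7 therefore grows by a factor of at most $1/(1-\varepsilon)$. Finally, $f_j(Y+z)\le f_j(Y_t)$.

*Item 2.* Route every change of epoch through $A$. Given its start time, an epoch has expected moving distance at most
$$2\big(D\,\mathbb E|A\setminus(F\cup P)|+24\theta mD\big)=O(mD/\theta).$$
Given the past, an epoch lasts until its deadline or the end of the input with probability at least $1/2$. The number of such epochs is at most
$$1+\frac{K}{\varepsilon\theta m}\sum_t\|Y_{t+1}-Y_t\|_1 .$$
The expected number of all epochs is at most twice this quantity. Multiplying by $O(mD/\theta)$ proves Item 2. ∎
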